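# A Sharp Condition for Universal Adaptive Control of Stochastic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when certainty equivalence survives Brownian noise in nonlinear systems with measured state and unmatched, linearly parameterized uncertainty. Suppose the models have a smooth family of stochastic control Lyapunov functions satisfying $|\partial V_\theta/\partial\theta|\le L\,g(V_\theta)$ locally in $\theta$, where $g$ is convex and at least linear. All such systems can be adaptively stabilized, almost surely and for every parameter value, if and only if $\int^\infty dv/g(v)=\infty$. Stabilization means that the state does not explode and is recurrent. The state also converges to the origin when the nominal Lyapunov inequality is negative definite. Sufficiency follows from an explicit finite-dimensional adaptation law, combined in general with restarts. It needs no matching, triangular structure, excitation, nondegenerate noise, or growth bound on the dynamics. For necessity, a five-state system with one unknown parameter is constructed in which arbitrarily weak additive noise defeats every causal controller.

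## I. Introduction

It is usually much easier to design one controller per model than one controller for all models. Lopez and Slotine [1] proposed that the first task should be enough for adaptive control, even with unmatched uncertainty. They start from a model-parameterized family of control Lyapunov functions (clf's), called an unmatched clf (uclf), and vary the adaptation rate to absorb the effect of moving between models. Without noise, however, an arbitrarily short piece of trajectory gives exact equations for the parameters. It is therefore natural to ask whether the principle is a property of feedback or a consequence of perfect data.

Early deterministic designs relied on matching or triangular structure [2], on adaptive clf's [3], or on growth conditions [4]–[6]. In particular, Praly, Bastin, Pomet and Jiang [4] and Praly [5] used a growth condition involving only the clf, which is the closest antecedent of the condition studied here. The gain adjustment of [1] was developed further in [7]. The event-triggered identifier of Karafyllis, Kontorinaki and Krstic [8] dispenses with structure and growth restrictions by solving exact data equations. Under Brownian noise, adaptive stabilizers are known for special classes such as strict-feedback [9], [10] and linear systems [11]. Sharp limits are known in discrete time [12], [13], where they concern the growth of the regressors. None of these results covers a general Itô system for which only a uclf is given.

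This work shows that the answer depends on how sensitive the uclf is to the parameters. If $|\partial V_\theta/\partial\theta|\le Lg(V_\theta)$ and $\int^\infty dv/g=\infty$, a certainty equivalence controller stabilizes the system however fast its regressors, drift and diffusion grow (Theorems 1 and 2). If the integral converges, some system with that sensitivity cannot be stabilized by any controller (Theorem 3). Thus growth $v\log v$ is always tolerable, while $v(\log v)^{1+a}$ is not for any $a>0$. In particular, stabilizability of every model does not imply adaptive stabilizability under noise.

The controller has two parts. A gradient law with a shrinking matrix gain cancels the parameter error in the Lyapunov inequality. A new instrumental-variable estimator pays for shrinking the gain.

*Notation:* For a positive-definite matrix $N$, $|y|_N^2:=y^\top Ny$, and powers of $N$ are defined spectrally. A continuous local martingale $\mathcal M$ starting at zero satisfies the exponential martingale inequality
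$$\mathbb P\Big(\sup_t\big[\mathcal M_t-\tfrac14\langle\mathcal M\rangle_t\big]>a\Big)\le e^{-a/2},\qquad a\ge0.$$
The symbols $Z_1,Z_2$ always denote suprema of this form. In particular, $\mathbb E\,e^{Z_i/4}\le2$.

## II. Problem Formulation

Consider the Itô system
$$dx=\big[f(x,t)-\Delta(x,t)^\top\theta+B(x,t)u\big]dt+\sigma(x,t)\,dW.\tag{1}$$
The state $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$ is the input, and $W$ is a standard Brownian motion. The constant $\theta$ is an unknown element of a known open set $\Theta\subseteq\mathbb R^p$, which need not be bounded or convex. The functions $f,\Delta,B,\sigma$ are known and continuous. They are locally bounded and locally Lipschitz in $x$, uniformly in $t$. The matrix $\sigma$ may have any rank.

A *controller* is any causal rule that computes $u$ from the past of $x$ and an independent random seed. For each $\theta$, the closed loop is required to have a maximal solution, unique in law up to every stopping time. The controller *stabilizes* (1) if, for every $\theta\in\Theta$ and every initial state, almost surely the solution exists for all time and $\liminf_{t\to\infty}|x(t)|<\infty$. This weak requirement strengthens the impossibility result. The positive results deliver more.

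## III. Universal Adaptive Control under Noise

### A. Overview

This section proves sufficiency. A stochastic uclf and its growth are defined first, and stabilization is reduced to bounding one scalar process. The adaptation law is then analyzed under a global sensitivity bound. Restarts extend the result to local bounds, and the section closes with contracting systems.

### B. Stochastic Unmatched Control Lyapunov Functions

**Definition 1.** A smooth function $V_\theta(x,t)\ge0$ on $\mathbb R^n\times\Theta\times\mathbb R_+$ is a *stochastic uclf* if there are a feedback $k_\theta(x,t)$, a continuous function $Q_\theta(x,t)\ge0$ and a constant $b\ge0$ such that
$$\frac{\partial V_\theta}{\partial t}+\frac{\partial V_\theta}{\partial x}\big[f-\Delta^\top\theta+Bk_\theta\big]+\frac12\operatorname{tr}\Big(\sigma^\top\frac{\partial^2V_\theta}{\partial x^2}\sigma\Big)\le-Q_\theta+b.\tag{2}$$
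Both $V_\theta$ and $Q_\theta$ are radially unbounded in $x$, uniformly in $t$ and on compact sets of $\theta$. The feedback is continuous, and is locally bounded and locally Lipschitz in $(x,\theta)$, uniformly in $t$.

The case $b=0$ describes regulation with noise that vanishes at the target. The case $b>0$ allows persistent noise.

**Definition 2.** A *growth function* is a smooth convex $g:\mathbb R_+\to\mathbb R_{>0}$ with $g'\ge1$. A stochastic uclf *has growth $g$* if for each compact $K\subset\Theta$ there is an $L$ such that
$$\Big|\frac{\partial V_\theta}{\partial\theta}(x,t)\Big|\le L\,g\big(V_\theta(x,t)\big)\quad\text{for all }x,\ t,\text{ and }\theta\in K.\tag{3}$$

Throughout this section, $g$ satisfies the Osgood condition
$$\int_0^\infty\frac{dv}{g(v)}=\infty.\tag{4}$$
The basic example is $g(v)=v+\eta$ with $\eta>0$. It covers every smooth positive-definite quadratic family $x^\top P_\theta x$.

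Given a parameter estimate $\hat\theta(t)$, define
$$U_\theta:=\int_0^{V_\theta}\frac{dv}{g(v)},\qquad J(t):=U_{\hat\theta(t)}(x(t),t)+\int_0^t\frac{Q_{\hat\theta}-b}{g(V_{\hat\theta})}\,dt'.$$
By (4), $U_\theta$ is radially unbounded. By (3), $|\partial U_\theta/\partial\theta|\le L$. The input $u=k_{\hat\theta}(x,t)$ is said to *recover* the uclf if, almost surely, the solution exists for all time, $\hat\theta$ stays in a compact subset of $\Theta$, and $\sup_tJ(t)<\infty$.

**Proposition 1.** *If the uclf is recovered, the following hold almost surely.*

1. *$\liminf_{t\to\infty}Q_{\hat\theta}(x,t)\le b$, and hence $\liminf_{t\to\infty}|x|<\infty$.*
2. *If $b=0$, then $x$ is bounded and $\int_0^\infty Q_{\hat\theta}\,dt<\infty$.*
3. *If $b=0$ and $Q_\theta$ is positive definite, uniformly in $t$ and on compact sets of $\theta$, then $x\to0$.*

*Proof.* Suppose $Q_{\hat\theta}-b$ eventually exceeds a positive constant. Since $J$ is bounded above, $U_{\hat\theta}$ is then bounded, and so is $g(V_{\hat\theta})$. The integral in $J$ diverges, which is a contradiction. This proves 1).

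If $b=0$, both terms of $J$ are nonnegative and hence bounded. This proves 2).

For 3), fix $a>0$ and a compact set of pairs $(x,\hat\theta)$. The drift and diffusion of $x$ are bounded on this set. Hence there is a $T>0$ such that, from any stopping time with $|x|\ge2a$, with conditional probability at least $1/2$ either the pair leaves the set or $|x|\ge a$ for the next $T$ time units. By the conditional Borel–Cantelli lemma, almost every path that stays in the set and has $\limsup|x|>2a$ spends infinite time in $\{|x|\ge a\}$. This contradicts 2). Countably many sets and values of $a$ give 3). ∎

The adaptation law uses the following signals, evaluated at $(x,\hat\theta,t)$:
$$\phi:=-\Delta\frac{\partial U_{\hat\theta}}{\partial x}^{\!\top},\qquad s:=\sigma^\top\frac{\partial U_{\hat\theta}}{\partial x}^{\!\top},\qquad\nu:=|s|^2+e^{-t},\qquad\psi:=\frac{\phi}{\sqrt\nu}.$$
Its states are $\hat\theta$, an auxiliary estimate $\bar\theta$, and a positive-definite $p\times p$ matrix $N$. Put
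$$\Gamma:=N^{-3/4},\qquad\kappa:=N^{-1/4}\psi,\qquad\mu:=|\Gamma\psi|^2=\kappa^\top N^{-1}\kappa.$$
For a constant $\gamma>0$, the controller is $u=k_{\hat\theta}(x,t)$ with
$$\dot{\hat\theta}=\gamma\,\Gamma\phi-2\mu N^{1/4}(\hat\theta-\bar\theta),\tag{5a}$$
$$d\bar\theta=\frac{N^{-1}\kappa}{\sqrt\nu}\,\frac{\partial U_{\hat\theta}}{\partial x}\Big(dx-\big[f-\Delta^\top\bar\theta+Bu\big]dt\Big),\tag{5b}$$
$$\dot N=\kappa\psi^\top+\psi\kappa^\top-\kappa\kappa^\top.\tag{5c}$$
It is initialized with $N=I$ and $\bar\theta=\hat\theta$. The closed loop is an Itô equation with locally Lipschitz coefficients, so it has a unique maximal solution. Write $\tilde\theta:=\hat\theta-\theta$, with initial value $\tilde\theta_0$. The next two lemmas hold throughout the interval of existence.

**Lemma 1.** *Along (5c),*
$$N\succeq I,\qquad\int\mu\,dt\le4p,\qquad\frac{d}{dt}\Gamma^{-1}\preceq2\mu N.$$

*Proof.* At a fixed time, use an orthonormal eigenbasis of $N$ with eigenvalues $\lambda_i$, and let $a_i:=\lambda_i^{-1/4}$. Then
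$$\dot N_{ij}=\psi_i\psi_j(a_i+a_j-a_ia_j).$$
For every $\alpha>0$,
$$\frac d{dt}\operatorname{tr}N^{-\alpha}=-\alpha\sum_i\lambda_i^{-\alpha-1}\psi_i^2\,a_i(2-a_i).$$
This is nonpositive while $N\succ I/16$, so $\operatorname{tr}N^{-\alpha}\le p$ on that initial interval. Letting $\alpha\to\infty$ gives $N\succeq I$ there, and continuity extends this to all times.

Now $a_i\le1$. Taking $\alpha=1/4$ gives $\frac d{dt}\operatorname{tr}N^{-1/4}\le-\mu/4$, which proves the second claim.

For the third, let $S:=N^{1/4}$, with eigenvalues $s_i=1/a_i$. Differentiating $N=S^4$ and $\Gamma^{-1}=S^3$ gives
$$\Big(\frac d{dt}\Gamma^{-1}\Big)_{ij}=\frac{s_i^2+s_is_j+s_j^2}{s_i^3+s_i^2s_j+s_is_j^2+s_j^3}\,\dot N_{ij}.$$
The fraction is at most $\min(a_i,a_j)$, and $|\dot N_{ij}|\le2\max(a_i,a_j)|\psi_i\psi_j|$. The entry therefore has absolute value at most $2|\kappa_i||\kappa_j|$. By Cauchy–Schwarz,
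$$y^\top\Big(\frac d{dt}\Gamma^{-1}\Big)y\le2\Big(\sum_i|\kappa_i||y_i|\Big)^2\le2\mu|y|_N^2.\qquad∎$$

**Lemma 2.** *For every $\theta$, the error $e:=\bar\theta-\theta$ satisfies $|e|_N^2\le|\tilde\theta_0|^2+4p+Z_2$.*

*Proof.* Substituting (1) into (5b) gives
$$de=N^{-1}\kappa\,(-\psi^\top e\,dt+d\omega),\qquad d\omega:=s^\top dW/\sqrt\nu,$$
where $d\langle\omega\rangle\le dt$. Since $e^\top\dot Ne=2(\kappa^\top e)(\psi^\top e)-(\kappa^\top e)^2$, Itô's formula gives
$$d|e|_N^2=-(\kappa^\top e)^2dt+2\kappa^\top e\,d\omega+\mu\,d\langle\omega\rangle.$$
For $\mathcal M=\int2\kappa^\top e\,d\omega$, the first two terms integrate to at most $\mathcal M-\frac14\langle\mathcal M\rangle$. Lemma 1 bounds the integral of the third by $4p$. ∎

**Theorem 1.** *Let $\Theta=\mathbb R^p$. Suppose (1) has a stochastic uclf satisfying (3) with one constant $L$ for all $\theta$, and suppose (4) holds. Then, for every $\theta$, every $\gamma>0$ and all initial values of $x$ and $\hat\theta$, the closed loop with (5) almost surely exists for all time and satisfies*
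$$J(t)+\frac{|\tilde\theta(t)|^2}{2\gamma}\le J(0)+\frac{|\tilde\theta_0|^2}{2\gamma}+\frac14+Z_1+4p\Big[(\gamma^2+\gamma)L^2+\frac{|\tilde\theta_0|^2+4p+Z_2}{\gamma}\Big].\tag{6}$$
*If $b=0$, the uclf is recovered.*

*Proof.* Take
$$V_c:=U_{\hat\theta}+\frac1{2\gamma}\tilde\theta^\top\Gamma^{-1}\tilde\theta.$$
The estimate $\hat\theta$ is continuously differentiable in time, so it contributes no second-order Itô term. Using (2) and $(1/g)'\le-1/g^2$,
$$dU_{\hat\theta}\le\Big[\frac{b-Q_{\hat\theta}}{g(V_{\hat\theta})}-\frac12|s|^2-\phi^\top\tilde\theta+L|\dot{\hat\theta}|\Big]dt+s^\top dW.\tag{7}$$

Let $\xi:=\hat\theta-\bar\theta$, so that $e=\tilde\theta-\xi$. By (5a) and Lemma 1,
$$\frac d{dt}\frac{\tilde\theta^\top\Gamma^{-1}\tilde\theta}{2\gamma}\le\phi^\top\tilde\theta+\frac\mu\gamma\big(|\tilde\theta|_N^2-2\tilde\theta^\top N\xi\big)=\phi^\top\tilde\theta+\frac\mu\gamma\big(|e|_N^2-|\xi|_N^2\big).\tag{8}$$

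Since $|\Gamma\phi|=\sqrt{\nu\mu}$ and $|N^{1/4}\xi|\le|\xi|_N$, Young's inequality gives
$$L|\dot{\hat\theta}|\le\frac\nu4+\gamma^2L^2\mu+\frac\mu\gamma|\xi|_N^2+\gamma L^2\mu.\tag{9}$$

Combining (7)–(9) cancels the terms in $\phi^\top\tilde\theta$ and $|\xi|_N^2$:
$$dV_c+\frac{Q_{\hat\theta}-b}{g(V_{\hat\theta})}dt\le s^\top dW-\frac{|s|^2}4dt+\frac{e^{-t}}4dt+\mu\Big[(\gamma^2+\gamma)L^2+\frac{|e|_N^2}\gamma\Big]dt.$$
The first two terms on the right integrate to at most $Z_1$. Lemmas 1 and 2, together with $\Gamma^{-1}\succeq I$, now give (6) on the interval of existence.

The integral in $J$ is at least $-bt/g(0)$. Hence (6) bounds $\hat\theta$ and $U_{\hat\theta}$, and therefore $x$, on bounded time intervals. Lemma 2 bounds $\bar\theta$. Also $N\succeq I$ and $\operatorname{tr}\dot N\le2|\psi|^2$. The solution therefore cannot explode. If $b=0$, then $J\ge0$, and (6) bounds $\hat\theta$ for all time. ∎

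*Remark 1.* For $g(v)=v+\eta$, the first term of (5a) is a normalized form of the gradient law in [1], with $N^{-3/4}$ as the adjustable gain. The scalar gain of [1] obeys $\frac d{dt}\log\upsilon=-(\partial U_{\hat\theta}/\partial\hat\theta)\dot{\hat\theta}$, and the analysis there presupposes that $\upsilon$ stays away from zero. Here the gain may tend to zero, and no theorem of [1] is used. The law (5) does not require knowledge of $L$.

*Remark 2.* For ordinary least squares, the analogue of Lemma 2 contains the logarithm of the accumulated information [14], for which no bound is available here. The matrix weight in $\kappa$ removes this term. Related devices are self-convergent weighted least squares [15] and decorrelating weights for adaptively collected data [16]. The design also borrows estimation from the Lyapunov equation [6], fractional matrix gains [17], and the combination of direct and indirect adaptation [18].

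### C. Local Sensitivity Bounds

Theorem 1 needs a uclf on all of $\mathbb R^p$, and it allows $\hat\theta$ to drift when $b>0$. Restarts remove both restrictions. They use a dense search in the spirit of Mårtensson [19].

**Theorem 2.** *Let $\Theta$ be open. Suppose (1) has a stochastic uclf of growth $g$ and (4) holds. Then (5), with the restarts described below, recovers the uclf for every $\theta\in\Theta$ and every initial state. In particular, it stabilizes (1).*

*Proof.* Set
$$C_p:=1+4p(3+4p),\qquad A:=C_p+32p\log4,$$
and choose $R>1$ with $\frac12(R-1)^2-R\ge A$. List the closed balls in $\Theta$ with rational center and radius so that each appears infinitely often.

*The controller.* Stage $j$ uses the $j$-th ball. Translate and rescale the parameter so that this ball becomes $\{|\theta|\le R\}$. This preserves the form of (1). In the new coordinates, let $L\ge1$ satisfy (3) on the ball, and take $\gamma=1/L$.

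A stage consists of cycles. Each cycle runs (5) from $\hat\theta=\bar\theta=0$ and $N=I$ until $|\hat\theta|=R$, when the next cycle begins. The stage ends as soon as $J$ has risen by at least $LA$ above its value at the start of the stage. The controller can compute $J$.

The derivation of (6) used (3) only along the trajectory. Thus (6) holds within each cycle, measured from its start, and the bounds on $Z_1,Z_2$ hold conditionally on the past.

*Each stage is well posed.* Condition on the start of a stage and fix a finite horizon. The stopping rule bounds $U_{\hat\theta}$, and hence $x$, $\phi$, $\psi$ and $N$, by constants. Lemma 2 excludes explosion of $\bar\theta$. It also shows that a completed cycle with $Z_2\le2$ lasts at least a fixed positive time. The event $Z_2\le2$ has conditional probability at least $1-e^{-1}$. By the conditional Borel–Cantelli lemma, cycles do not accumulate before the horizon.

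*Some stage never ends.* Call a stage good if the true parameter satisfies $|\theta|\le1$ in its coordinates. Since $\Theta$ is open, infinitely many stages in the list are good.

In cycle $i$ of a good stage, starting at time $t_i$, inequality (6) gives
$$J(t)-J(t_i)+\frac L2|\tilde\theta(t)|^2\le LX_i,\qquad X_i:=C_p+Z_1+4pZ_2.$$
Put $X_i=0$ if the cycle never starts. At the end of a completed cycle, $|\tilde\theta|\ge R-1$. The reset then raises $U_{\hat\theta}$ by at most $LR$. Hence
$$J(t_{i+1})-J(t_i)\le L(X_i-A).$$
Consequently, during cycle $i$, the rise of $J$ since the start of the stage is at most
$$LA+L\sum_{l\le i}(X_l-A).$$
The stage never ends if all these partial sums are negative.

By Cauchy–Schwarz, the conditional expectation of $\exp((X_i-A)/(32p))$ is at most $2\exp((C_p-A)/(32p))=1/2$. The maximal inequality for nonnegative supermartingales shows that all partial sums are negative with conditional probability at least $1/2$.

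Each good stage that is reached is therefore the last with conditional probability at least $1/2$, so almost surely there is a last stage. In that stage $\hat\theta$ stays in a compact ball and $J$ is bounded above. ∎

### D. Unmatched Control Contraction Metrics

Let $M_\theta(x,t)$ be a smooth unmatched control contraction metric [1], [20], uniformly bounded above and below. Let $x_d(t;\theta)$ be a reference trajectory of the noise-free model $\theta$, so the reference may adapt with the estimate. Denote the Riemannian energy between $x$ and $x_d(t;\theta)$ by $E_\theta(x,t)$.

**Corollary 1.** *Assume the following.*

1. *$E_\theta$ is smooth, and a feedback with the regularity of Definition 1 gives $\dot E_\theta\le-2\lambda E_\theta$ for each noise-free model, where $\lambda>0$.*
2. *$\frac12\operatorname{tr}(\sigma^\top\partial_x^2E_\theta\,\sigma)\le b$.*
3. *The functions $x_d$, $\partial x_d/\partial\theta$ and $\partial M_\theta/\partial\theta$ are bounded uniformly in $(x,t)$ on compact sets of $\theta$.*

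*Then, for each $\eta>0$, the controller of Theorem 2 with $g(v)=v+\eta$ achieves*
$$\limsup_{T\to\infty}\frac1T\int_0^T\frac{\eta E_{\hat\theta}}{E_{\hat\theta}+\eta}\,dt\le\frac b{2\lambda}\qquad\text{almost surely.}$$

*Proof.* By 1) and 2), $E_\theta$ is a stochastic uclf with $Q_\theta=2\lambda E_\theta$. Comparing lengths of curves and using 3) gives, locally in the parameters,
$$\sqrt{E_{\theta'}}\le e^{C|\theta-\theta'|}\big(\sqrt{E_\theta}+C|\theta-\theta'|\big).$$
Hence $|\partial E_\theta/\partial\theta|\le2C(E_\theta+\sqrt{E_\theta})$, which implies (3). Theorem 2 bounds from above the integral of
$$\frac{2\lambda E_{\hat\theta}-b}{E_{\hat\theta}+\eta}\ge\frac{2\lambda E_{\hat\theta}}{E_{\hat\theta}+\eta}-\frac b\eta.$$
Dividing by $T$ gives the claim. ∎

The constant $b/2\lambda$ is the stochastic contraction bound for a known model (cf. [21]). It is recovered here for the energy saturated at any chosen level $\eta$. Condition 2) holds whenever the metric is independent of $x$ and $\sigma$ is bounded.

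## IV. Examples

### A. Example 1: Contracting System

Add unit Brownian noise to each equation of the second example in [1]:
$$\begin{aligned}dx_1&=(x_3-\theta_1x_1)\,dt+dW_1,\\dx_2&=(-x_2-\theta_2x_1^2)\,dt+dW_2,\\dx_3&=(\tanh x_2-\theta_3x_3-\theta_4x_1^2+u)\,dt+dW_3.\end{aligned}$$
Let $\Theta$ be bounded and open. Put $z:=x_3+(1-\theta_1)x_1$, and choose $k_\theta$ so that the drift of $z$ is $-z$. Take
$$V_\theta=x_2^2+a(x_1^4+z^4),\qquad a=2+\sup_\Theta\theta_2^2.$$
Young's inequality gives (2) with $Q_\theta=x_2^2+x_1^4+z^4$ and some $b$. Moreover, $|\partial V_\theta/\partial\theta|=4a|z|^3|x_1|\le3V_\theta$. Theorem 2 applies with $g(v)=v+1$.

### B. Example 2: A System That Cannot Be Adaptively Stabilized

Fix three smooth functions:

- $\operatorname{sat}$ is odd and nondecreasing, and equals $1$ on $[1,\infty)$.
- $\chi$ is nondecreasing, and equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
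- $\beta$ takes values in $[0,1]$, and equals $1$ on $[-6,6]$ and $0$ outside $[-7,7]$.

With state $x=(r,q,y,z,v)$ and $\Theta=(0,1)$, consider
$$\begin{aligned}\dot r&=\operatorname{sat}(q-r),\\\dot q&=\sqrt{1+v^2}-6\chi(q)\beta(z),\\\dot y&=\big(h(q)+c(r)\big)v,\\dz&=\big(-z+r(\theta-y)\big)dt+\varepsilon\,dW,\\\dot v&=u.\end{aligned}\tag{10}$$

The state $y$ acts as a guess for $\theta$. Moving it creates a debt $q$, which is repaid only while $z$ is small. The sensitivity $r$ of $z$ to a wrong guess follows the debt with a lag. Because $h$ will be integrable, any substantial correction must use the very small term $c$. The resulting debt eventually raises $r$ so far that the statistical error in that correction forces another one.

**Theorem 3.** *Let $g$ be a growth function for which (4) fails. There are smooth positive functions $h$ and $c$ such that, for every $\varepsilon\in(0,1]$:*

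1. *System (10) has a time-invariant stochastic uclf of growth $g$, with a smooth feedback.*
2. *For every $\pi>0$ there is an initial state with the following property. Under any controller, for all $\theta$ outside a set of Lebesgue measure at most $\pi$, with probability at least $1-\pi$ the solution either ceases to exist in finite time or tends to infinity.*

The proof is in the Appendix. Theorems 2 and 3 give the characterization.

**Corollary 2.** *Let $g$ be a growth function. Every system (1) with a stochastic uclf of growth $g$ admits a stabilizing controller if and only if $\int_0^\infty dv/g(v)=\infty$.*

*Remark 3.* The obstruction is caused by the noise. If $\varepsilon=0$, the equation for $z$ reveals $\theta$ exactly as soon as $r\ne0$.

*Remark 4.* Condition (4) remains necessary when $b=0$, if the target is allowed to be a compact set. Take $V_\theta,Q_\theta,b$ from the Appendix, and choose $v_0$ so that $Q_\theta\ge b+1$ whenever $V_\theta\ge v_0$. Multiply the noise by a smooth cutoff that vanishes on all the sets $\{V_\theta\le v_0+1\}$ and equals one outside a compact set. The Appendix's construction allows any smooth noise intensity in $[0,1]$. Compose $V_\theta$ with a smooth convex function that vanishes on $[0,v_0]$ and has slope $2$ beyond $v_0+1$. The result is a stochastic uclf of growth $g$ with $b=0$. The proof of part 2) is unchanged, since it only involves states with large $r$.

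## V. Concluding Remarks

Under Brownian noise, a family of model-based designs does not by itself guarantee that an adaptive controller exists. Among sensitivity bounds of the form (3), the Osgood condition is exactly what provides that guarantee, and certainty equivalence then suffices.

The characterization concerns classes of systems. A particular system whose uclf violates the condition may have another uclf that satisfies it, or may be stabilizable for other reasons. The search in Theorem 2 can also produce large transients, whereas Theorem 1 gives an exponential tail bound on $\sup_tJ$. Unknown diffusion coefficients, noisy state measurements and nonsmooth Riemannian energies are not treated here.

## VI. Appendix

### A. Choice of $h$ and $c$

Let $h_0(a):=e^a/(g(e^a)-g(0))$. By convexity and $g'\ge1$, this function is nonincreasing with values in $(0,1]$. It is integrable at $+\infty$ because (4) fails. Define
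$$h(a):=\int_0^\infty e^{-a'}h_0(a-a')\,da',\qquad H(a):=\int_a^\infty h.$$
Then $h_0\le h\le1$ and $h'=h_0-h\in[-h,0]$. Also $H$ is finite and tends to zero at $+\infty$.

For each integer $j\ge1$, choose $\Lambda_j\ge6j^6$ with $H(\Lambda_j/7)\le j^{-3}$. Choose a smooth $c>0$ such that
$$c(r)\le\tfrac1{10}e^{-|r|},\qquad|c'|\le\tfrac1{10},\qquad c\le\frac{j^{-4}}{\Lambda_j+6}\ \text{ on }[j-1,j].\tag{11}$$
A sum of translated bump functions with small enough coefficients has these properties.

### B. Proof of Theorem 3, Part 1

First treat $v$ as the input, and let $\mathcal L_v$ be the generator of $X=(r,q,y,z)$. Put $\delta:=y-\theta$ and $D:=\sqrt{\delta^2+c(r)^4}$. Define $\ell>q$ by
$$\int_q^\ell\big(h(a)+c(r)\big)\,da=2D.\tag{12}$$
Since $c>0$, this determines a smooth function $\ell(X,\theta)$. Set
$$Y:=e^\ell\cosh z,\qquad V^0:=Y+e^{-q}+r^2,\qquad Q^0:=\tfrac12(Y+e^{-q})+2|r|.$$
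Both $V^0$ and $Q^0$ are radially unbounded uniformly in $\theta\in[0,1]$, because $|\delta|\le\ell-q$.

By (12), $|\partial\ell/\partial\theta|\le2/h_0(\ell)$. Convexity of $g$ then gives
$$\Big|\frac{\partial V^0}{\partial\theta}\Big|\le2\cosh z\,\big(g(e^\ell)-g(0)\big)\le2g(Y).\tag{13}$$

Differentiating (12) in time gives
$$\dot\ell=\varrho\Big[\sqrt{1+v^2}+\frac{2\delta v}D-6\chi\beta\Big]+c'\dot r\,\frac{4c^3/D-(\ell-q)}{h(\ell)+c},\qquad\varrho:=\frac{h(q)+c}{h(\ell)+c}\ge1.\tag{14}$$

*Small errors.* Suppose $|\delta|\le2c^2$ and $v=0$. Then $c^2\le D\le3c^2$, so $\ell-q\le6c$ and $\varrho\le e^{6c}\le2$. The last term of (14) is at most $6|c'|\le1$. Thus $\dot\ell\le3-6\chi\beta$.

Also $|r\delta|\le1/2$, so $\mathcal L_0\cosh z\le(2-|z|)\cosh z$. Therefore
$$\mathcal L_0Y\le(5-|z|-6\chi\beta)\,Y.$$
The factor in parentheses is at most $-1$ unless $q<1$ and $|z|<6$, where $Y$ is bounded. In addition,
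$$\mathcal L_0e^{-q}\le-e^{-q}+6,\qquad\mathcal L_0r^2\le-2|r|+4|q|+4.$$
Since $4|q|-\frac12(Y+e^{-q})$ is bounded above, it follows that $\mathcal L_0V^0\le-Q^0+C$ in this region, for a constant $C$.

*Other errors.* Suppose $|\delta|\ge c^2$ and $v\delta\le0$. Then $2|\delta|/D\ge\sqrt2$, and (14) gives
$$\mathcal L_vV^0\le\mathcal L_0V^0-(\sqrt2-1)|v|Y.$$
Take
$$\alpha_\theta(X):=-\Xi(X,\theta)\,\chi(\delta^2/c^4-1)\,\delta,$$
with $\Xi>0$ smooth. This feedback vanishes for $|\delta|\le c^2$ and never increases the generator above $\mathcal L_0V^0$. Where $|\delta|\ge2c^2$, it satisfies $|\alpha_\theta|\ge2c^2\Xi$. A large enough function $\Xi$ therefore gives $\mathcal L_{\alpha_\theta}V^0\le-Q^0+C$ everywhere.

*Adding the integrator.* Choose a smooth $w(X)>0$ with
$$w\big(|\partial_\theta\alpha_\theta|^2+|\partial_z\alpha_\theta|^2\big)\le1\quad\text{for all }\theta\in[0,1].$$
Let $\tilde v:=v-\alpha_\theta(X)$ and $V_\theta:=V^0+w\tilde v^2$. The generator of (10), applied to $V_\theta$, equals
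$$\mathcal L_{\alpha_\theta}V^0+\varepsilon^2w|\partial_z\alpha_\theta|^2+\tilde v\,(F+2wu)$$
for a smooth function $F(x,\theta)$. The feedback $k_\theta=-(F+w\tilde v)/(2w)$ gives (2) with $Q_\theta=Q^0+w\tilde v^2$ and $b=C+1$. Finally, (13) yields
$$|\partial V_\theta/\partial\theta|\le2g(V_\theta)+V_\theta+1\le Lg(V_\theta)$$
for a constant $L$. ∎

### C. Proof of Theorem 3, Part 2

Shift the clock so that it starts at an integer $t_0\ge2$. Take the initial state
$$r=t_0,\qquad q=\Lambda_{t_0},\qquad y=z=v=0.$$
Let $\zeta$ be the lifetime of the solution, and let $\tau$ be the first time at which $q-r=1$, or $\infty$ if there is none. Before $\tau$, one has $r(t)=t$. Thus, outside the event $\{\tau<\zeta\}$, either $\zeta<\infty$ or $r\to\infty$. It remains to bound the probability of this event.

*Step 1: The guess is nearly frozen long before $\tau$.* Suppose $\tau<\zeta$. Then $q(\tau)=\tau+1$. Also $|z(\tau)|\le7$, since otherwise $q-r$ would be nondecreasing just before $\tau$. From (10),
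$$\dot q\ge-5,\qquad|v|\le\dot q+6,\qquad\int_{t_0}^\tau|v|\,dt\le8\tau.\tag{15}$$

Call an integer $i$ with $t_0<i<\tau+1$ *costly* if
$$\int_{i-1}^{\min(i,\tau)}c(t)|v|\,dt\ge i^{-4}.$$
For such an $i$, (11) and (15) give $q(\min(i,\tau))\ge\Lambda_i>i+1$, which forces $i<\tau$. Let $j$ be the largest costly integer, or $t_0$ if there is none. In both cases $j<\tau$ and $q(j)\ge\Lambda_j$. Since $\tau+1\ge\Lambda_j-5(\tau-j)$, it follows that $\tau\ge j^6$.

On $[j,\tau]$, both $q(t)\ge\Lambda_j-5(t-j)$ and $q(t)\ge t-j$ hold. Averaging with weights $1/7$ and $6/7$ gives $q(t)\ge(\Lambda_j+t-j)/7$. Hence
$$\int_j^\tau h(q)|v|\,dt\le\int_j^\tau h(q)(\dot q+6)\,dt\le H(\Lambda_j)+42H(\Lambda_j/7)\le43j^{-3}.$$
No later integer is costly, so $\int_j^\tau c|v|\,dt\le\sum_{i>j}i^{-4}\le j^{-3}$. Therefore
$$|y(t)-y(j)|\le44j^{-3}\quad\text{on }[j,\tau].\tag{16}$$

*Step 2: The frozen guess must be very accurate.* Define
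$$O(t):=\int_{t_0}^te^{-(t-t')}dW(t'),\qquad\mathcal A:=\{|O(t)|\le\sqrt t\text{ for all }t\ge t_0\}.$$
An Ornstein–Uhlenbeck process is almost surely $o(\sqrt t)$, so $\mathbb P(\mathcal A)\to1$ as $t_0\to\infty$. This probability depends on neither $\theta$ nor the controller.

Variation of constants gives
$$z(\tau)=\int_{t_0}^\tau e^{-(\tau-t)}\,t\,(\theta-y(t))\,dt+\varepsilon O(\tau).$$
The weight $e^{-(\tau-t)}t$ has integral between $\tau/2$ and $\tau$. For $t\le j$, (15) gives $|y(t)-y(j)|\le16\tau$. Together with (16), this shows that on $\mathcal A$,
$$\frac\tau2|\theta-y(j)|\le7+\sqrt\tau+44j^{-3}\tau+16\tau je^{j-\tau}.$$
Because $\tau\ge j^6$ and $j\ge2$, this implies $|\theta-y(j)|\le100j^{-3}$. Thus
$$\{\tau<\zeta\}\subseteq\mathcal A^c\cup\bigcup_{j\ge t_0}\mathcal E_j(\theta),\qquad\mathcal E_j(\theta):=\{j<\min(\tau,\zeta),\ |y(j)-\theta|\le100j^{-3}\}.\tag{17}$$

*Step 3: Such accuracy is improbable.* Fix an integer $j\ge t_0$, and stop the process at $\min(j,\tau,\zeta)$. By Girsanov's theorem and uniqueness in law, its law under $\theta$ has density
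$$G_\theta=\exp\big((\theta-\tfrac12)\mathcal S-\tfrac12(\theta-\tfrac12)^2\mathcal I\big)$$
with respect to its law under $\theta=1/2$. Here
$$\mathcal S=\varepsilon^{-1}\int r\,dW,\qquad\mathcal I=\varepsilon^{-2}\int r^2dt\le j^3/\varepsilon^2,$$
and $W$ is the Brownian motion under $\theta=1/2$.

Under $\theta$, the variable $\mathcal S-(\theta-\frac12)\mathcal I$ is a stochastic integral with second moment at most $j^3/\varepsilon^2$. Hence $\mathbb E_{1/2}|\partial_\theta G_\theta|\le j^{3/2}/\varepsilon$, and$$\mathbb E_{1/2}\sup_{\theta\in(0,1)}G_\theta\le1+j^{3/2}/\varepsilon.$$
For a fixed path, the parameters for which $\mathcal E_j(\theta)$ occurs lie in an interval of length $200j^{-3}$. Fubini's theorem gives
$$\int_0^1\mathbb P_\theta(\mathcal E_j(\theta))\,d\theta\le200j^{-3}\big(1+j^{3/2}/\varepsilon\big).$$

These bounds are summable in $j$ and independent of the controller. By (17), for $t_0$ large enough, $\mathbb P_\theta(\tau<\zeta)$ is bounded by a measurable function of $\theta$ with integral at most $\pi^2$. Markov's inequality completes the proof. ∎
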